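# On the Limits of Region Choice for Generalized Belief Propagation on Fully Connected Ferromagnets

Claude

*Autonomous unpublished manuscript*

## Abstract

Region pursuit selects regions for generalized belief propagation (GBP) greedily, under a bound on their region-width. We ask how much *any* selection can gain. Our setting is the fully connected Ising ferromagnet with $n\to\infty$ nodes, couplings $\beta/n$ and positive fields, and with regions that contain all their factors. The Bethe error is of order $1/n$, and the possible gain is governed by the susceptibility $\chi$.

For triangles we consider local minima of the free energy whose edge beliefs have error $O(1/n)$. If $\chi<2$, an explicit set containing a fraction $1/\chi$ of all triangles reduces the error to $O(n^{-2})$. If $\chi>2$, no set gains more than a constant factor, and for equal fields the optimal ratio to the Bethe error is $(\chi-2)/(\chi-1)$. Cycle bases of triangles gain nothing in the limit, and greedy selection can lose a factor of order $n$ wherever it is stopped.

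For equal fields and general region-width $W$, a local minimum can reproduce the means to $o(1)$ and all $k$-point correlations within regions to $o(n^{-k/2})$ if $W>\chi$, and cannot if $W<\chi$. The construction for general $W$ uses copies of regions.

## 1 INTRODUCTION

GBP improves on belief propagation by treating clusters of variables jointly [Yedidia et al., 2005]. Its performance depends on which clusters are used, and this remains a central issue in recent applications [Tindall et al., 2026]. The region pursuit algorithm of [Welling, 2004] starts from the Bethe approximation and repeatedly adds the region of bounded width that changes the free energy most.

On a small fully connected ferromagnet, adding triangles in this way reduced the error roughly tenfold, after which accuracy deteriorated. No stopping rule was available. Later work stopped once the loops form a cycle basis [Welling et al., 2005], [Gelfand and Welling, 2012]. The first of these papers observed that a better stopping point can exist, but had no way to detect it. This leaves the question: *how much can be gained from regions of a given width, and which regions gain it?*

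We answer it for the large-$n$ version of that benchmark with uniform couplings. There the true pair correlations exceed the Bethe ones by the susceptibility $\chi$. Our results express one principle, proved under the conditions below: at a local minimum of the free energy, regions of width $W$ amplify the Bethe correlations by at most $W$.

Section 3 proves this for arbitrary sets of triangles, assuming only that edge beliefs have error $O(1/n)$. It also gives a matching selection and stopping rule. Section 4 gives a model on which greedy selection is worse than this rule by a factor of order $n$. Section 5 treats every width, for equal fields and beliefs with asymptotically uniform Gaussian correlations. It also shows that the bound $W$ is sharp when copies of regions are allowed.

## 2 REGION GRAPHS AND THE FULLY CONNECTED MODEL

Let $x_i=\pm1$ and

$$p(x)\propto\exp\Big(\frac\beta n\sum_{i<j}x_ix_j+\sum_i\alpha_ix_i\Big),$$

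where $\beta>0$ and the fields $\alpha_i$ lie in a fixed compact subset of $(0,\infty)$. A bar denotes an average over nodes. Let $h$ be the unique positive solution of $h=\frac\beta n\sum_i\tanh(\alpha_i+h)$, and put

$$\mu_i=\tanh(\alpha_i+h),\quad v_i=1-\mu_i^2,\quad \pi_i=\frac{\beta v_i}{n},\quad \theta=\sum_i\pi_i,\quad \chi=\frac1{1-\theta}.$$

Concavity of $\tanh$ gives $\theta<1$. We call $\chi$ the susceptibility. We let $n\to\infty$ with $\beta$ and $\theta$ fixed, and all error terms are uniform over nodes and regions.

For a distribution with means $m_i$, write

$$\sigma_i^2=1-m_i^2,\qquad s_i=\frac{x_i-m_i}{\sigma_i},\qquad y_S=\mathbb E\prod_{i\in S}s_i .$$

Define $\delta_i$ and the *amplification* $\gamma_{ij}$ by

$$m_i=\mu_i+\delta_i/n,\qquad y_{ij}=\sqrt{\pi_i\pi_j}\,\gamma_{ij}.$$

A star marks values under $p$.

**Lemma 1: Exact Marginals**
*The $\delta_i^*$ are bounded, and*

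$$\delta_i^*=\beta v_i(\bar\delta^*-\mu_i\chi)+O(1/n),\qquad \gamma^*_{ij}=\chi+O(1/n).\tag{1}$$

*For equal fields and fixed $k=|S|$, $n^{k/2}y_S^*$ tends to the $k$th moment of $N(0,\theta\chi)$.*

**Proof:** We use the classical Gaussian linearization (see [Ellis and Newman, 1978]). The distribution $p$ is a mixture of independent spins with means $\tanh(\alpha_i+\xi)$, where $\xi$ has density proportional to $e^{-nJ(\xi)}$ and

$$J(\xi)=\frac{\xi^2}{2\beta}-\frac1n\sum_i\log\cosh(\alpha_i+\xi).$$

On $\xi>0$ the function $J'$ is convex, $J'(0)<0$, and $J(-\xi)>J(\xi)$. So $h$ is the unique global minimum, with $J''(h)=1/(\beta\chi)$. Since the fields range over a compact set, Laplace's method applies uniformly. It gives

$$\mathbb E(\xi-h)=O(1/n),\qquad \mathbb E(\xi-h)^2=\beta\chi/n+O(n^{-2}),$$

with third and fourth moments $O(n^{-2})$. All moments of $\sqrt n(\xi-h)$ tend to those of $N(0,\beta\chi)$. Moreover $\mathbb EJ'(\xi)=0$ gives $\mathbb E(\xi-h)=\beta\bar\delta^*/n$. The claims follow by expanding $\tanh(\alpha_i+\xi)$ around $h$, where its first two derivatives are $v_i$ and $-2\mu_iv_i$. □

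Throughout, a region contains all factors on its variables. Its region-width is then its number of variables minus one, so the regions of width 2 are the triangles.

A region graph (RG) is a directed acyclic graph whose edges lead from regions to subregions. As in [Welling, 2004], copies are allowed. The counting number of a region is one minus the sum of the counting numbers of its ancestors. For each variable and each factor, the regions containing it must be (C1) connected and (C2) have counting numbers summing to one.

The free energy $\mathcal F$ is the sum of the regions' energies minus entropies, weighted by counting numbers. It is defined on positive beliefs that are consistent along edges. By a *minimum* we mean a local minimum of $\mathcal F$. These are the solutions sought by the convergent forms of GBP [Yuille, 2002], [Heskes et al., 2003].

**Definition:** *A face over a set $S$ of nodes is a connected component $f$ of the subgraph of regions containing $S$. Its size is $|f|=|S|$, and its weight $w_f$ is the sum of its counting numbers.*

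By C1 and C2, each node and each pair carries one face, of weight 1. A belief can be written as

$$b_r=(1+\varphi)\prod_{i\in r}b_i,\qquad \varphi=\sum_{S\subseteq r,\ |S|\ge2}y_S\prod_{i\in S}s_i .$$

Consistency says that the means agree and that $y_S$ is constant on each face over $S$. So the $m_i$ and the $y_f$ with $|f|\ge2$ are free coordinates.

Let $D_T$ be the KL divergence of the marginal on $T$ from $\prod_{i\in T}b_i$. Let $I_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}D_T$ be its Möbius transform [An, 1988]. Writing $H(m_i)$ for the entropy of $b_i$, we have

$$\Psi\doteq-\mathcal F=\Psi_0(m)+\frac\beta n\sum_{i<j}\sigma_i\sigma_jy_{ij}-\sum_{|f|\ge2}w_fI_f,\tag{2}$$

$$\Psi_0(m)=\sum_i\big(\alpha_im_i+H(m_i)\big)+\frac\beta n\sum_{i<j}m_im_j .$$

When $m_i-\mu_i\to0$, the Hessian of $\Psi_0$ is $-\mathrm{diag}(1/v_i)+\frac\beta n\mathbf{1}\mathbf{1}^T+o(1)$. By Cauchy–Schwarz it is at most $-(1-\theta)\,\mathrm{diag}(1/v_i)+o(1)$, and hence uniformly negative definite.

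**Lemma 2: Entropy Expansion**
*Let $|S|=k\ge2$. The function $I_S$ is analytic near $y=0$, and in each monomial $y_{T_1}\cdots y_{T_j}$ of its Taylor series the sets $T_1,\dots,T_j$ cover every node of $S$ at least twice. With $y_T=n^{-|T|/2}z_T$,*

$$n^kI_S=P_S(z)+O(n^{-1/2}),\tag{3}$$

*where the polynomial $P_S$ collects the monomials covering each node exactly twice and does not depend on $m$. The estimate also holds for derivatives in $(m,z)$, uniformly for bounded $z$ and $m_i$ bounded away from $\pm1$.*

**Proof:** We have $D_S=\sum_{j\ge2}\mathbb E(-\varphi)^j/(j(j-1))$, with the expectation under $\prod b_i$. The Möbius transform keeps exactly the monomials that cover all of $S$. A node covered $d$ times contributes $\mathbb Es_i^d$, which is 0 for $d=1$ and 1 for $d=2$. After rescaling, $I_S$ is therefore analytic in $(m,z,n^{-1/2})$ with lowest term $n^{-k}P_S$. □

## 3 ADDING TRIANGLES

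For a set $X$ of triangles, let $RG(X)$ be the Bethe RG with each triangle of $X$ added as a parent of its three edges. These are the RGs that region pursuit builds from triangles. As in [Welling, 2004], we measure accuracy by the average $L_1$ error of the node marginals,

$$\mathcal E=\frac1n\sum_i|m_i-m_i^*|.$$

**Definition:** *A sequence of minima is tame if all edge beliefs are within $O(1/n)$ of the exact marginals. Equivalently, the $\delta_i$ and $\gamma_{ij}$ are bounded.*

The Bethe approximation has tame minima (Proposition 2 with $\tau=0$). The condition thus excludes only minima whose worst edge error exceeds Bethe's by an unbounded factor.

**Lemma 3: Stationary Points**
*Put $\Gamma_i=\sum_{j\ne i}\pi_j\gamma_{ij}$. Eliminate the $y_{ijk}$ by maximizing $\Psi$ over them. For bounded $\delta$ and $\gamma$, the stationarity conditions for $RG(X)$ become*

$$\gamma_{ij}=1+\sum_{k:\,ijk\in X}\pi_k\gamma_{ik}\gamma_{jk}+O(1/n),\tag{4}$$

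$$\delta_i=\beta v_i\big(\bar\delta-\mu_i(1+\Gamma_i)\big)+O(1/n),\tag{5}$$

*with continuous remainders bounded uniformly in $X$. For large $n$, the Hessian of $\Psi$ is negative definite at any such point where $\gamma\ge0$ and, for a fixed $\epsilon>0$,*

$$\sum_{k:\,ijk\in X}\pi_k(\gamma_{ik}+\gamma_{jk})\le1-\epsilon\quad\text{for all }ij.\tag{6}$$

**Proof:** The coordinate $y_{ijk}$ enters only the strictly concave entropy of its triangle, so its stationary value is unique and is a maximum. We have

$$P_{ij}=\tfrac12z_{ij}^2,\qquad P_{ijk}=\tfrac12z_{ijk}^2-z_{ij}z_{jk}z_{ik}.$$

By Lemma 2, a monomial linear in $y_{ijk}$ contains at least two pair coordinates. The stationary $y_{ijk}$ is therefore analytic and of second order in the pair coordinates. Substituting it gives

$$\Psi=\Psi_0+\sum_{i<j}\Big(\frac\beta n\sigma_i\sigma_jy_{ij}-\frac{y_{ij}^2}2+R_{ij}\Big)+\sum_{ijk\in X}\big(y_{ij}y_{jk}y_{ik}+R_{ijk}\big).\tag{7}$$

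Here $R_{ij}$ and $R_{ijk}$ are fixed analytic functions of the coordinates of one edge or triangle, vanishing to order 3 and 4 in $y$. Since $y=O(1/n)$, together they contribute $O(n^{-2})$ to each first derivative.

Differentiating in $y_{ij}$ and dividing by $\sqrt{\pi_i\pi_j}$ gives Eq. 4. Differentiating in $m_i$ gives

$$\operatorname{atanh}m_i=\alpha_i+\frac\beta n\sum_{j\neq i}m_j-\frac\beta n\mu_i\Gamma_i+O(n^{-2}),$$

and linearizing around $\mu$ gives Eq. 5.

The $m$-block of the Hessian is that of $\Psi_0$ up to $O(1/n)$ in norm. The mixed block has absolute sums $O(1)$ for each $m_i$ and $O(1/n)$ for each $y_{ij}$, so its norm is $O(n^{-1/2})$. The $y$-block is $-\mathrm{Id}+N+O(1/n)$, where $N_{ij,ik}=y_{jk}$ for $ijk\in X$ and other entries vanish.

The matrix $N$ is symmetric and nonnegative. By Eq. 6 it multiplies each entry of the positive vector $(\sqrt{\pi_i\pi_j})$ by at most $1-\epsilon$. Hence $\|N\|\le1-\epsilon$. □

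Let $e_i=n(m_i-m_i^*)$. Since $\chi=1+\theta\chi$, subtracting Eq. 1 from Eq. 5 gives

$$e_i-\beta v_i\bar e=\beta v_i\mu_i(\theta\chi-\Gamma_i)+O(1/n).\tag{8}$$

The map $e\mapsto(\beta v_i\bar e)_i$ has $\ell_1$ norm $\theta<1$. So, up to $O(1/n)$, $n\mathcal E$ lies between two positive constant multiples of the average of $|\theta\chi-\Gamma_i|$. For $X=\varnothing$ we have $\Gamma_i=\theta+O(1/n)$, and the Bethe error $\mathcal E_B$ is of order $1/n$.

**Example:** Suppose $|X|=o(n^3)$. At a tame minimum, Eq. 4 shows that the average of $|\Gamma_i-\theta|$ is $o(1)$. Eq. 8 then gives $\mathcal E/\mathcal E_B\to1$. A cycle basis has only $\binom{n-1}2$ loops. So every cycle basis of triangles gains nothing in the limit, including the star construction of [Welling et al., 2005], [Gelfand and Welling, 2012].

**Proposition 1: Ceiling**
*Let $\langle\cdot\rangle$ be the average over pairs with weights $\pi_i\pi_j$. For any sets $X$ and any tame minima,*

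$$\langle\gamma\rangle\le2+O(1/n).$$

*Consequently, if $\chi>2$ then $\mathcal E=\Omega(1/n)$. For equal fields,*

$$\frac{\mathcal E}{\mathcal E_B}\ge\frac{\chi-2}{\chi-1}-O(1/n).$$

**Proof:** Put

$$A=\sum_{i<j}y_{ij}^2,\qquad B=\sum_{i<j}\sqrt{\pi_i\pi_j}\,y_{ij},\qquad C=\sum_{ijk\in X}y_{ij}y_{jk}y_{ik}.$$

Multiply all $y_{ij}$ in Eq. 7 by a common factor and differentiate at 1. The remainders contribute $O(1/n)$. The first and second order conditions read

$$B-A+3C=O(1/n),\qquad -A+6C\le O(1/n).$$

Eliminating $C$ gives $A\le2B+O(1/n)$. Hence $\langle\gamma\rangle^2\le\langle\gamma^2\rangle\le2\langle\gamma\rangle+O(1/n)$, which proves the first claim.

Next,

$$\sum_i\pi_i(\theta\chi-\Gamma_i)=\theta^2(\chi-\langle\gamma\rangle)+O(1/n).$$

For $\chi>2$ this is bounded away from zero, so $\mathcal E=\Omega(1/n)$.

For equal fields, averaging Eq. 8 gives $\bar e=\mu\chi\theta^2(\chi-\langle\gamma\rangle)+O(1/n)$, and $n\mathcal E\ge\bar e$. For the Bethe approximation every $e_i$ equals $\mu\chi\theta^2(\chi-1)+O(1/n)$. □

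The ceiling is approached by spreading triangles evenly, as in the table below.

| Even Selection $X_\tau$ |
| --- |
| 1 Compute $\theta$ from the mean field equation. |
| 2 If $\theta<1/2$, set $\tau=1-\theta$. Otherwise take $\tau$ slightly below $1/(4\theta)$. |
| 3 Number the nodes in order of their fields. |
| 4 Add triangle $ijk$ if $\lfloor\tau(i+j+k)\rfloor>\lfloor\tau(i+j+k-1)\rfloor$. |

**Proposition 2: Even Selection**
*Fix any $\tau\in[0,1]$ with $4\tau\theta<1$, and define $X_\tau$ by steps 3 and 4. For large $n$, $RG(X_\tau)$ has a strict, tame minimum with*

$$\gamma_{ij}=\gamma_\tau+O(1/n),\qquad \gamma_\tau=\frac2{1+\sqrt{1-4\tau\theta}},\qquad \frac{\mathcal E}{\mathcal E_B}=\frac{|\chi-\gamma_\tau|}{\chi-1}+O(1/n).$$

**Proof:** Fix $i$ and $j$. The indicator in step 4, minus $\tau$, has partial sums over $k$ bounded by 1. The $\pi_k$ are monotone and $O(1/n)$. Summation by parts therefore gives

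$$\sum_{k:\,ijk\in X_\tau}\pi_k=\tau\theta+O(1/n).$$

The number $\gamma_\tau$ solves $\gamma=1+\tau\theta\gamma^2$, and $2\tau\theta\gamma_\tau=1-\sqrt{1-4\tau\theta}<1$.

Let $\delta^\circ$ solve Eq. 5 with $\Gamma_i=\theta\gamma_\tau$ and no remainder. Consider the box

$$|\gamma_{ij}-\gamma_\tau|\le C_1/n,\qquad |\delta_i-\delta_i^\circ|\le C_2v_i/n.$$

For large $n$, the right side of Eq. 4 differs from $\gamma_\tau$ by at most $(2\tau\theta\gamma_\tau C_1+C_0)/n$ on this box. The right side of Eq. 5 differs from $\delta_i^\circ$ by at most $v_i(\theta C_2+\beta C_1+C_0)/n$. Here $C_0$ is independent of $C_1$ and $C_2$.

Choosing $C_1$ and then $C_2$ large, these right sides map the box into itself. Brouwer's theorem gives a stationary point. It satisfies Eq. 6, so it is a strict minimum. Finally, up to $O(1/n)$, the right side of Eq. 8 is $(\chi-\gamma_\tau)/(\chi-1)$ times its Bethe value. □

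**Corollary: The Best Possible Gain from Triangles**
*If $\chi<2$, the set $X_{1/\chi}$ has a minimum at which every node and edge belief has error $O(n^{-2})$. For equal fields and any $\chi$, the infimum of $\liminf\mathcal E/\mathcal E_B$ over all sequences of triangle sets and tame minima is*

$$\max\Big(0,\ \frac{\chi-2}{\chi-1}\Big).$$

**Proof:** If $\chi<2$ and $\tau=1/\chi=1-\theta$, then $\sqrt{1-4\tau\theta}=1-2\theta$ and $\gamma_\tau=\chi$. Apply Eqs. 1 and 8. If $\chi\ge2$, let $\tau\uparrow1/(4\theta)$, so that $\gamma_\tau\uparrow2$. Proposition 1 gives the matching lower bound. □

For $\chi<2$ the error falls until a fraction $1/\chi$ of the triangles has been added, and then rises. For $\chi>2$, minimality fails before the true correlations are reached.

## 4 GREEDY SELECTION

A stopping rule alone does not repair region pursuit, because the order of selection also matters.

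Let $n$ be even and $\beta=4/5$. Give half of the nodes, called *soft*, $v_i=0.495$, and give the others $v_i=0.005$. These values are realized by $\mu_i=\sqrt{1-v_i}$ and $\alpha_i=\operatorname{atanh}\mu_i-\beta\bar\mu>0$. Then $\theta=1/5$ and $\chi=5/4$, and the $\pi_i$ of the soft nodes sum to $0.198$.

Consider the box $\frac12\le\gamma_{ij}\le2$, $|\delta_i|\le2v_i$, which is convex in $(m,y)$. For large $n$ and every $X$, the right sides of Eqs. 4 and 5 map it into its interior, and Eq. 6 holds throughout. So $RG(X)$ has exactly one stationary point in the box, and this point maximizes $\Psi$ there. We take it as the output of GBP.

We allow either of two scores for a new triangle. The first is the exact change in free energy, called RP+ in [Welling, 2004]. The second is the local estimate obtained by treating the incoming messages as fixed potentials,

$$\log\sum_{x_i,x_j,x_k}\frac{b_{ij}b_{jk}b_{ik}}{b_ib_jb_k}=\log(1+y_{ij}y_{jk}y_{ik}).$$

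**Proposition 3: Greedy Gap**
*On this model, repeatedly adding the highest scoring triangle gives $\mathcal E=\Omega(1/n)$, uniformly over all steps. The set $X_{4/5}$ gives $\mathcal E=O(n^{-2})$.*

**Proof:** Adding $ijk$ adds $y_{ij}y_{jk}y_{ik}+R_{ijk}$ to $\Psi$. The change in the maximum over the box lies between the extreme values of this term. So both scores lie between $\frac18-o(1)$ and $8+o(1)$ times $\pi_i\pi_j\pi_k$. The two values of $\pi_i$ have ratio $99>64$. Hence all triangles of soft nodes are added before any other.

Until that stage is complete, every non-soft node has $\Gamma_i=1/5+o(1)$, whereas $\theta\chi=1/4$.

Afterwards, substitute $\gamma\ge1-o(1)$ into Eq. 4. For soft pairs this gives $\gamma_{ij}\ge1.198-o(1)$, and a second substitution gives $\gamma_{ij}\ge1.28$. So every soft node has $\Gamma_i>0.253$ for large $n$.

In both stages $|\theta\chi-\Gamma_i|$ is bounded below on half of the nodes, and Eq. 8 gives the first claim. The minimum for $X_{4/5}$ from Proposition 2 lies in the box, which gives the second. □

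## 5 WIDER REGIONS

From now on the fields are equal and $W$ is fixed.

**Definition:** *Let $\gamma>0$ and $\nu=\theta\gamma$, and let $g_k$ be the $k$th moment of $N(0,\nu)$. A sequence of beliefs is $\gamma$-Gaussian if, uniformly, $m_i\to\mu$ and $z_f=n^{|f|/2}y_f\to g_{|f|}$.*

In other words, all pairs have amplification tending to $\gamma$, and cumulants of $k\ge3$ distinct spins are $o(n^{-k/2})$. By Lemma 1 the exact marginals are $\chi$-Gaussian.

For $|S|\ge2$, let $\nabla_S$ be the derivative in the direction that changes $z_T$ by $g_{|T|-|S|}$ for $T\supseteq S$ and leaves the other coordinates fixed. These directions form a basis, by triangularity.

**Lemma 4: Derivatives at the Gaussian Point**
*Let $S,S'\subseteq V$ with $|V|=k$, and evaluate at $z_T=g_{|T|}$.*

*(a) $\nabla_SP_V=(-1)^k(k-2)!\,\nu^{k-1}$ if $|S|=2$, and it vanishes if $|S|>2$.*

*(b) $\nabla_S\nabla_{S'}P_V=0$ if $|S|\ne|S'|$. If $|S|=|S'|$, put $d=|S\setminus S'|$ and $j=k-|S\cup S'|$. Then, with the empty product equal to 1,*

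$$\nabla_S\nabla_{S'}P_V=(-\nu)^{d+j}\,d!\;d(d+1)\cdots(d+j-1).$$

*(c) The sum of these values over all $S,S'$ of size $l$ is $\frac{k!}{l!}\binom{k-1}{l-1}(-\nu)^{k-l}$.*

**Proof:** Let $q_0(Z)$ be the standard Gaussian density on $\mathbb R^k$. Suppose $q/q_0-1$ is a power series in $t\in\mathbb R^k$ whose terms are constant multiples of $\prod_it_i^{r_i}\mathrm{He}_{r_i}(Z_i)$, with $\sum r_i\ge2$ and $\mathrm{He}_r$ the Hermite polynomials. Let $z_T$ be the coefficient of $\prod_{i\in T}t_iZ_i$.

Then $P_V(z)$ is the coefficient of $t_1^2\cdots t_k^2$ in the formal expansion of $\int q\log(q/q_0)$. Indeed, $t_i^2$ arises either from two factors $t_iZ_i$, contributing $\mathbb EZ_i^2=1$, or from one factor $\mathrm{He}_2(Z_i)$, contributing 0. This reproduces the rule in Lemma 2.

Take $q=\mathbb E\,q_0(Z-\zeta t)$ with $\zeta\sim N(0,\nu)$. This is the Gaussian density with covariance $\Sigma=\mathrm{Id}+\nu tt^T$, and it has $z_T=g_{|T|}$. The direction $\nabla_S$ corresponds to adding a multiple of

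$$q_S=\prod_{i\in S}(-t_i\partial_{Z_i})\,q.$$

Put $u_i=t_i^2$ and $u=\sum_iu_i$. The required first and second derivatives are the coefficients of $u_1\cdots u_k$ in

$$\int q_S\log(q/q_0)\qquad\text{and}\qquad\int q_Sq_{S'}/q .$$

Both are Gaussian integrals, analytic in $t$ near 0.

Since $\log(q/q_0)$ is quadratic in $Z$, integration by parts makes the first integral zero for $|S|>2$. For $S=\{i,i'\}$ it equals $\nu u_iu_{i'}/(1+\nu u)$. This proves (a).

For the second integral, with $\circ$ the entrywise product, completing the square gives

$$\int\frac{q(Z-t\circ a)\,q(Z-t\circ a')}{q(Z)}\,dZ=e^{a^TUa'},\qquad U_{ii'}=u_i\mathbb 1[i=i']-\frac{\nu u_iu_{i'}}{1+\nu u}.$$

The coefficient of $\prod_{i\in S}a_i\prod_{i\in S'}a'_i$ is zero if $|S|\ne|S'|$. Otherwise it is the permanent of $U[S,S']$. For $i\in S\cap S'$, any term that does not use the summand $u_i$ of $U_{ii}$ is divisible by $u_i^2$ and can be dropped. What remains is

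$$d!\,(-\nu)^d(1+\nu u)^{-d}\prod_{i\in S\cup S'}u_i,$$

which proves (b).

For (c), take $a$ and $a'$ to be multiples of $\mathbf 1$. Monomials with a repeated $a_i$ or $a_i'$ carry $u_i^2$ and do not contribute. The sum is thus the coefficient of $u_1\cdots u_k$ in $(\mathbf 1^TU\mathbf 1)^l/l!$, and $\mathbf 1^TU\mathbf 1=u/(1+\nu u)$. □

**Proposition 4: Width Bounds Amplification**
*If a sequence of RGs of region-width at most $W$ has $\gamma$-Gaussian minima, then $1\le\gamma\le W$. This holds even for arbitrary real counting numbers satisfying C2.*

**Proof:** For $2\le k\le W+1$ put

$$Q_k=\frac{k!}{n^k}\sum_{|f|=k}w_f,\qquad N_k=\frac1{n^k}\sum_{|f|=k}|w_f|,\qquad M=\max_k|Q_k|.$$

Note that $Q_2=1-1/n$.

We first bound cancellation among the weights. For a face $f$ of size $k$, the second order condition in the single coordinate $z_f$ gives

$$w_fn^{-k}(1+o(1))\ge-C\sum_{f'}|w_{f'}|\,n^{-|f'|},$$

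where $f'$ runs over the larger faces whose marginals involve $z_f$. Each $f'$ involves boundedly many coordinates. Summing over faces of negative weight gives $N_k\le|Q_k|+C'\sum_{l>k}N_l$. By downward induction, $N_k=O(M)$.

Now fix $l$ and change every coordinate of size $k$ by $\binom klg_{k-l}$. On each face this is the direction $\sum_{|S|=l}\nabla_S$. Use Eqs. 2 and 3 and Lemma 4. Stationarity for $l=2$ gives

$$\sum_k(-1)^kQ_k\nu^{k-1}=\theta+o(M).\tag{9}$$

The second order conditions give

$$\sum_{k\ge l}Q_k\binom{k-1}{l-1}(-\nu)^{k-l}\ge-o(M),\qquad 2\le l\le W+1.\tag{10}$$

Pass to a subsequence along which $Q_k/M\to\hat Q_k$ and $1/M\to\eta\ge0$. Let

$$G(x)=\sum_k(-1)^k\hat Q_kx^{k-1}.$$

This is a nonzero polynomial of degree at most $W$, with $G(0)=0$, $G'(0)=\eta$ and $G(\nu)=\eta\theta$. Eq. 10 says that $(-1)^{r+1}G^{(r)}(\nu)\ge0$ for $1\le r\le W$. Its Taylor expansion at $\nu$ therefore has the form

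$$G(x)=\eta\theta-\sum_{r=1}^W\rho_r(1-x/\nu)^r,\qquad \rho_r\ge0,$$

with some $\rho_r>0$. Evaluating $G$ and $G'$ at 0 gives

$$\eta\theta=\sum_r\rho_r,\qquad \eta\nu=\sum_rr\rho_r .$$

So $\eta>0$, and $\gamma=\nu/\theta$ is a weighted average of $1,\dots,W$. □

**Example:** The Kikuchi approximation that uses *all* regions of width $W\ge2$ has $Q_k\to1$. Eq. 10 with $l=W$ forces $\nu\le1/W$. So it has no $\gamma$-Gaussian minima once $\theta>1/W$, a range that grows with the width. In contrast, the construction below is accurate for all $\theta<1-1/W$.

### 5.1 A MATCHING CONSTRUCTION

The proof above tested only uniform directions. A construction must be stable in all of them. We build it from the following functional on a set $A$ of $L\ge2$ nodes:

$$T_A=\sum_{V\subseteq A,\ |V|\ge2}\frac{P_V}{(|V|-1)!\;\nu^{|V|-2}}.$$

**Lemma 5: A Stable Building Block**
*At the Gaussian point, $\nabla_ST_A=\nu/(L-1)$ for pairs $S\subseteq A$, and $\nabla_ST_A=0$ for larger $S$. The Hessian of $T_A$ is block diagonal in $|S|$ and positive semidefinite, and $\nabla_A^2T_A>0$.*

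**Proof:** By Lemma 4(a), the derivative vanishes for $|S|>2$, and for a pair it is

$$\nu\sum_j\binom{L-2}j\frac{(-1)^j}{j+1}=\frac\nu{L-1}.$$

By Lemma 4(b), the Hessian entry for $|S|=|S'|=l$ is

$$\nu^{2-l}(-1)^d\,d!\sum_j\binom{L-l-d}j(-1)^j\,\frac{d(d+1)\cdots(d+j-1)}{(l+d+j-1)!}=\frac{\nu^{2-l}}{(l-1)!}\cdot\frac{(-1)^d}{\binom{L-1}d}.$$

The equality is immediate for $d=0$. For $d\ge1$, substitute

$$\frac{(d+j-1)!\,(l-1)!}{(l+d+j-1)!}=\int_0^1x^{d+j-1}(1-x)^{l-1}dx.$$

Summing under the integral leaves $d\int_0^1x^{d-1}(1-x)^{L-d-1}dx=1/\binom{L-1}d$.

It remains to show that the matrix $(-1)^d/\binom{L-1}d$ is positive semidefinite for $l<L$. This is a spherical function of the Johnson scheme [Delsarte, 1973], and we recall a direct argument. Enlarge $A$ to $L+l-1\ge2l$ points. Choose $l$ disjoint ordered pairs $(a_i,a_i')$ uniformly at random, and let

$$F(S)=\prod_{i=1}^l\big(\mathbb 1[a_i\in S]-\mathbb 1[a_i'\in S]\big).$$

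Given $F(S)\ne0$, the pairs define a uniform injection of $S$ into the other $L-1$ points. Then $F(S')\ne0$ exactly when $S\setminus S'$ is mapped onto $S'\setminus S$. This has probability $1/\binom{L-1}d$, and in that case $F(S)F(S')=(-1)^d$. So our matrix is a positive multiple of the Gram matrix $\mathbb E\,F(S)F(S')$. □

**Proposition 5: Sharpness**
*Let $1<\gamma<W$. For all large $n$ there are valid RGs of region-width $W$, containing copies of regions, with strict $\gamma$-Gaussian minima. If $\gamma=\chi$, all node and edge beliefs have error $O(n^{-3/2})$.*

**Proof:** Put $K=W+1$. Since $1/W<1/\gamma<1$, we can choose $\kappa_2,\dots,\kappa_K>0$ with

$$\sum_L\kappa_L=1,\qquad \sum_L\frac{\kappa_L}{L-1}=\frac1\gamma.$$

On a set $B$ of $K$ nodes define

$$\Phi=\sum_{L=2}^K\kappa_L\binom{K-2}{L-2}^{-1}\sum_{A\subseteq B,\ |A|=L}T_A=\sum_{V\subseteq B,\ |V|\ge2}\omega_{|V|}P_V .$$

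Here $\omega_2=1$ and every $\omega_k$ is positive. By Lemma 5, the Gaussian point is stationary for $\theta\sum z_{ij}-\Phi$. The Hessian of $\Phi$ there is positive definite. Indeed, its block of size $l$ receives a positive multiple of the identity from $L=l$, and semidefinite terms from the rest.

We next realize these weights by an RG. By [Wilson, 1975], for fixed $K$ and $\lambda$ and all large $n$ with $(K-1)\mid\lambda(n-1)$ and $K(K-1)\mid\lambda n(n-1)$, there is a family of $K$-sets ("blocks", repetition allowed) covering every pair exactly $\lambda$ times. Take $\lambda=K(K-1)$, so that both conditions hold. Every node then lies in the same number, $O(n)$, of blocks.

Start with the Bethe RG, whose regions serve as the *base regions* of nodes and pairs for all blocks. For every block $B$ and every $V\subseteq B$ of size $k\ge3$, put $w_k=\lceil\omega_kn^{k-2}/\lambda\rceil$ and create three layers of copies of $V$:

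- two top copies;
- two middle copies, each a child of both top copies;
- $w_k$ bottom copies, each a child of both middle copies.

Designate one bottom copy as the base region of $(B,V)$. Make every bottom copy a parent of the base regions of $(B,V\setminus i)$ for all $i\in V$.

Every other region containing a given node or pair is an ancestor of its Bethe region, so C1 and C2 hold. For $|V|\ge3$, the regions made for $B$ that contain $V$ form one face. It consists of the base region, its ancestors, and the other $w_k-1$ bottom copies. The base region and its ancestors have total counting number 1. Each of the other bottom copies has four ancestors, with counting numbers $1,1,-1,-1$, and so has counting number 1. The face therefore has weight $w_k$.

By Eqs. 2 and 3,

$$\Psi=\Psi_0+\frac1{\lambda n^2}\sum_B\psi(m_B,z_B),\qquad \psi=\beta\sum_{ij\subseteq B}\sigma_i\sigma_jz_{ij}-\Phi(z_B)+O(n^{-1/2}).$$

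The function $\psi$ is the same for every block and is symmetric in its nodes. The estimate also holds for its derivatives.

Look for a point with $m_i=m$ and $z_f$ depending only on $|f|$. By symmetry and regularity of the blocks, all stationarity conditions reduce to $K$ equations. One is

$$\alpha+\beta m-\operatorname{atanh}m=O(1/n),$$

and the others are $\partial\psi/\partial z_V=0$, one for each size. The limiting system is solved by $m=\mu$ and the Gaussian point. Its Jacobian there is block triangular and invertible, since $\beta-1/v<0$ and the Hessian of $\Phi$ is definite. The inverse function theorem gives a solution within $O(n^{-1/2})$, and the first equation then gives $m=\mu+O(1/n)$.

At this solution the Hessian form of $\psi$ is at most $-\epsilon\|dz_B\|^2+C\|dm_B\|^2$ for constants $\epsilon,C>0$. After summing over blocks and dividing by $\lambda n^2$, the second term contributes $O(1/n)\|dm\|^2$. The Hessian of $\Psi_0$ absorbs this, so the minimum is strict.

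Finally, $\gamma_{ij}=\gamma+O(n^{-1/2})$. Differentiating in $m_i$ gives Eq. 5 with remainder $O(n^{-1/2})$. For $\gamma=\chi$, comparison with Eq. 1 proves the last claim. □

Applying Propositions 4 and 5 with $\gamma=\chi$, and using Lemma 1, we obtain:

**Corollary: The Required Width Is the Susceptibility**
*For equal fields, consider minima whose means are correct to $o(1)$ and whose $k$-point correlations within every region are correct to $o(n^{-k/2})$. RGs of region-width at most $W$ with such minima exist if $W>\chi$, and do not exist if $W<\chi$.*

## 6 DISCUSSION

The fully connected model can be solved by a one-dimensional integral, so it serves here as a test of design principles. The best sets of triangles have $\Theta(n^3)$ members and are spread evenly. They lie far outside the non-singular class recommended in [Welling et al., 2005] and [Gelfand and Welling, 2012], which are the closest earlier works. Non-singularity guards against spurious fixed points, and our constructions give up that protection. Their accurate minima are local, and we have not analyzed any particular message schedule.

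Several ingredients have precedents. Alternating loop terms in the small-correlation expansion of the entropy appear in [Sessak and Monasson, 2009]. The fully connected ferromagnet is used in [Raymond and Ricci-Tersenghi, 2017] to study corrections based on linear response constraints. Conditions on counting numbers for global concavity are given in [Loh and Wibisono, 2014], whereas our bounds use curvature at a single point. We know of no earlier sharp bound on the gain from region selection in this model.

Some cases remain open. For $W\ge3$, our lower bound assumes that the higher correlations are accurate too, and we do not know whether accurate pair beliefs alone force $W\ge\chi$. The matching RGs use copies and are not produced by region pursuit, so ordinary Kikuchi approximations may need larger widths. We have also not treated the boundary case $W=\chi$ of the last corollary, or regions that omit some of their factors.

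## References

[An, 1988] An, G. (1988). A note on the cluster variation method. *Journal of Statistical Physics*, 52:727–734.

[Delsarte, 1973] Delsarte, P. (1973). An algebraic approach to the association schemes of coding theory. *Philips Research Reports Supplements*, 10.

[Ellis and Newman, 1978] Ellis, R. and Newman, C. (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 44:117–139.

[Gelfand and Welling, 2012] Gelfand, A. and Welling, M. (2012). Generalized belief propagation on tree robust structured region graphs. In *Uncertainty in Artificial Intelligence*. arXiv:1210.4857.

[Heskes et al., 2003] Heskes, T., Albers, K., and Kappen, H. (2003). Approximate inference and constrained optimization. In *Uncertainty in Artificial Intelligence*. arXiv:1212.2480.

[Loh and Wibisono, 2014] Loh, P. and Wibisono, A. (2014). Concavity of reweighted Kikuchi approximation. In *Advances in Neural Information Processing Systems*. arXiv:1410.7098.

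[Raymond and Ricci-Tersenghi, 2017] Raymond, J. and Ricci-Tersenghi, F. (2017). Improving variational methods via pairwise linear response identities. *Journal of Machine Learning Research*, 18. arXiv:1611.00683.

[Sessak and Monasson, 2009] Sessak, V. and Monasson, R. (2009). Small-correlation expansions for the inverse Ising problem. *Journal of Physics A*, 42:055001.

[Tindall et al., 2026] Tindall, J., Sommers, G., and Kappen, H. (2026). Contracting tensor networks with generalized belief propagation. arXiv:2604.24760.

[Welling, 2004] Welling, M. (2004). On the choice of regions for generalized belief propagation. In *Uncertainty in Artificial Intelligence*. arXiv:1207.4158.

[Welling et al., 2005] Welling, M., Minka, T., and Teh, Y. (2005). Structured region graphs: morphing EP into GBP. In *Uncertainty in Artificial Intelligence*. arXiv:1207.1426.

[Wilson, 1975] Wilson, R. (1975). An existence theory for pairwise balanced designs, III: proof of the existence conjectures. *Journal of Combinatorial Theory A*, 18:71–79.

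[Yedidia et al., 2005] Yedidia, J., Freeman, W., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51(7):2282–2312.

[Yuille, 2002] Yuille, A. (2002). CCCP algorithms to minimize the Bethe and Kikuchi free energies: convergent alternatives to belief propagation. *Neural Computation*, 14(7):1691–1722.
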